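# Outcome-Only Policy Learning with Many Actions: The $A/\log A$ Cost of Unknown Logging Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many episodes offline policy learning needs when each episode carries one scalar outcome, the dynamics are known, and the unknown logger may use within-episode memory. A recent analysis measures this memory by a second-moment distortion $\kappa_{\rm mem}\ge1$, which equals $1$ for Markov loggers. Its burn-in-free sample bound is linear in the number of actions $A$. We show that, at fixed accuracy and with a covered deterministic optimal policy, this bound can be improved by a factor of order $\log A$ and no more.

The lower bound holds for arbitrarily small distortion. Take one state, horizon five, noiseless outcomes, optimal-policy concentrability at most $13$, and $\kappa_{\rm mem}\le1+\eta$. At $\eta=0$, regret $O(n^{-1/2})$ is attainable for every $A$. For each $\eta\in(0,1]$ and all large $A$, the minimax regret stays at $\Theta(\eta)$ from $n=\eta^{-2}$ until $n=c_\eta A/\log A$. We also give a pessimistic learner based on Chebyshev iteration. For fixed $H\ge5$ and $S\ge2$, fixed sufficiently large outcome coverage $C$, and fixed sufficiently small accuracy $\varepsilon$, the two bounds show that the minimax sample complexity is $\Theta\big(H^2SAC/(\varepsilon^2\log A)\big)$ as $A\to\infty$.

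## 1 Introduction

In outcome-only offline RL, the learner sees complete trajectories $\tau_i$ and one label for each,
$$Y_i=\langle\phi(\tau_i),r\rangle+\xi_i .$$
Here $\phi(\tau)\in\{0,1\}^d$ marks the visited step–state–action triples, $d=HSA$, and $r\in[0,1]^d$ is unknown. Anonymous (2027) studies this model for loggers with memory. That work introduces an outcome coverage coefficient $\mathcal C_{\rm out}$ and bounds it using one-step coverage and a distortion factor $\kappa_{\rm mem}$. Without noise, its Theorem 4.2 learns an $\varepsilon$-optimal policy from $O(H^2SA\,\mathcal C_{\rm out}/\varepsilon^2)$ episodes.

The factor $A$ looks avoidable. With per-step rewards, single-policy coverage removes it up to logarithms (Rashidinejad et al., 2021). The lower bounds of Anonymous (2027) all use two actions. Moreover, Theorem D.12 and Remark D.6 of that paper replace $d$ by $HS\log A$ in the noise term, after a burn-in governed by the least nonzero eigenvalue of the design.

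We show that a nearly linear cost in $A$ is unavoidable. Rare suboptimal actions can confound the comparison between two frequently logged ones. Removing this confounding takes order $A/\log A$ episodes, even when the logger is almost Markov as measured by $\kappa_{\rm mem}$.

**Contributions.**

- **Hardness next to the Markov boundary.** At horizon five with constant coverage, any fixed allowance $\kappa_{\rm mem}\le1+\eta$, $0<\eta\le1$, forces regret $\Omega(\eta)$ for $n\le c_\eta A/\log A$ and large $A$. This regret level is tight (Theorem 3.1, Proposition 3.2).
- **Learning with fewer episodes than actions.** A learner that enumerates a finite policy class saves a factor $\log A$ at fixed accuracy, without knowing the logger (Theorem 4.1). The projected pessimistic algorithm of Anonymous (2027) cannot make this saving (Proposition 5.2).
- **Minimax sample complexity.** For deterministic optimal policies and large $A$, the bounds match in $H,S,A,C$ and $\varepsilon$ over the range stated in Theorem 5.1.

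**Relation to prior work.** Thresholds of the form $k/\log k$ are familiar from support-size estimation and from treatment effects with a $k$-level covariate. The treatment-effect lower bound relies on heterogeneous effects: when treatment and covariate act additively, order $\sqrt k$ samples suffice (Zeng et al., 2024). Our outcomes are exactly additive and noiseless. Repeated actions therefore link episodes into systems of exact equations. We must hide all of these systems while keeping every pair of steps nearly uncorrelated. Appendix A credits the techniques we use.

Table 1: Closest results on the number of actions or categories.

| Work | Setting | Relevant result |
|---|---|---|
| Ma et al. (2022) | one-step evaluation | cost of an unknown logger grows with the target's support |
| Zeng et al. (2024); Tan and Syrgkanis (2026) | treatment effect, $k$ covariate levels | threshold $k/\log k$; $\sqrt k$ suffices under additivity |
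| Ren and Xie (2026) | outcomes, Markov logger | rates from one-step coverage and class complexity |
| Anonymous (2027) | outcomes, logger with memory | upper bound linear in $A$; lower bounds for $A=2$ |
| This paper | outcomes, logger with memory | threshold $A/\log A$, even for $\kappa_{\rm mem}\le1+\eta$ |

## 2 Model and Coverage

The MDP has horizon $H$, $S$ states, $A$ actions, and known dynamics. The $n$ episodes are independent draws from a fixed logger $\mu$, which may depend on the history within an episode. The learner is given neither $\mu$ nor its action probabilities. Given the trajectory, the noise is centered and $\sigma$-subgaussian. A policy has occupancy $d^\pi=\mathbb E_\pi\phi$, value $V^\pi=\langle d^\pi,r\rangle$, and regret $\mathrm{SubOpt}(\pi)=V^{\pi^\star}-V^\pi$.

We use the coefficients of Anonymous (2027). Put $\Sigma_\mu=\mathbb E_\mu[\phi\phi^\top]$. The coefficient $\mathcal C_{\rm out}(\pi;\mu)$ is the least $C$ such that
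$$(\mathbb E_\pi F)^2\le C\,\mathbb E_\mu F^2\qquad\text{for every additive }F=\langle\phi,v\rangle .$$
It equals $d^{\pi\top}\Sigma_\mu^\dagger d^\pi$ if $d^\pi\in\operatorname{range}\Sigma_\mu$, and is infinite otherwise. One-step coverage is $C_{\rm std}(\pi;\mu)=\max_{j:d^\pi_j>0}d^\pi_j/d^\mu_j$. Let $\bar\mu$ be the Markov policy with the same occupancy as $\mu$. Then $\kappa_{\rm mem}$ is the least $\kappa$ with $\Sigma_{\bar\mu}\preceq\kappa\Sigma_\mu$. Theorem 3.3 of Anonymous (2027) states that, for Markov $\pi$,
$$\mathcal C_{\rm out}(\pi;\mu)\le\kappa_{\rm mem}\,[1+H(C_{\rm std}(\pi;\mu)-1)].\tag{1}$$

When $S=1$, every law on action sequences is a valid logger, and $\bar\mu$ is the product of its marginals. Let $\rho(\mu)$ be the supremum of $|\mathrm{Corr}_\mu(f(a_h),f'(a_{h'}))|$ over functions $f,f'$ and steps $h\ne h'$.

**Lemma 2.1 (Distortion and pairwise correlation).** *If $S=1$, then $\rho(\mu)\le1-1/\kappa_{\rm mem}$. If also $(H-1)\rho(\mu)<1$, then $\kappa_{\rm mem}\le[1-(H-1)\rho(\mu)]^{-1}$.*

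The proof is in Appendix B. Throughout, $c$ denotes a positive universal constant that may change between occurrences.

## 3 Almost-Markov Logging and the Number of Actions

Let $\mathfrak N(A,\eta)$ contain the instances with $S=1$, $H=5$, $\sigma=0$, and a unique optimal policy, necessarily deterministic, such that
$$C_{\rm std}(\pi^\star;\mu)\le13,\qquad\kappa_{\rm mem}(\mu)\le1+\eta .$$
For $\eta\le1$, (1) gives $\mathcal C_{\rm out}(\pi^\star;\mu)\le122$. Write $\mathfrak R_n(A,\eta)$ for the minimax expected regret over this class.

**Theorem 3.1 (Small distortion has a nearly linear cost; main form).** *For every $\eta\in(0,1]$ there are $c_\eta>0$ and $A_\eta$ such that*
$$\mathfrak R_n(A,\eta)\ge c\,\eta\qquad\text{whenever }A\ge A_\eta\text{ and }n\le c_\eta\frac{A}{\log A}.$$

*Proof idea.* A hidden sign orders three frequently logged actions. Each ordinary episode also contains at least three actions from a large pool, chosen so that the episode alone says nothing about the sign. Information arises only when episodes share a pool action, and for $n\ll A$ these links form trees.

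A tree seen under one sign can be reproduced under the other by changing pool rewards. We plant such trees as decoys, with probabilities chosen to cancel the difference between the two data laws. Each decoy action also gets its own probe episodes, which keep $\kappa_{\rm mem}$ near one. The cancellation covers the probes as well. Appendix C gives the proof.

**Proposition 3.2 (An action-free upper bound).** *For all $A$, $n\ge1$ and $\eta\ge0$, $\mathfrak R_n(A,\eta)\le c\,(\eta+n^{-1/2})$.*

The learner simply compares average outcomes among frequently logged actions (Appendix B).

**Boundary with Markov logging.** The two results give $\mathfrak R_n(A,\eta)=\Theta(\eta)$ for $\eta^{-2}\le n\le c_\eta A/\log A$ and large $A$. Reaching a small multiple of $\eta$ takes $O(\eta^{-2})$ episodes under Markov logging, but $\Omega_\eta(A/\log A)$ under distortion $1+\eta$. In particular, no learner has a sample bound polynomial in $H,S,C_{\rm std},\mathcal C_{\rm out},\kappa_{\rm mem},1/\varepsilon$ and $\log A$.

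**Role of the unknown logger.** If $\mu$ were known, the pseudoinverse estimate $(\phi^\top\Sigma_\mu^\dagger d^\pi)Y$ of Swaminathan et al. (2017) would be available for covered policies. It is unbiased, with variance at most $\mathcal C_{\rm out}(H^2+\sigma^2)$. A median-of-means comparison of deterministic policies would then depend on $A$ only logarithmically.

## 4 Chebyshev Pessimism

To match the lower bound, a learner must work while the observed equations still leave the optimal value undetermined. We estimate a polynomial in the population design, together with a bound on its bias. Set
$$K=\Big\lceil\frac{\log n}{100}\Big\rceil,\qquad m=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad\lambda=\frac{40\log n}{n},\qquad W=H(3H+d\lambda),$$
and let $\gamma_k=\gamma_{K+k}=1/\sin^2\!\big(k\pi/(2K+1)\big)$ for $1\le k\le K$.

**Algorithm 1.** Given a finite policy class $\Pi$:

1. Let $\hat p$ be the average of $\phi_i=\phi(\tau_i)$ over the first $\lceil n/2\rceil$ episodes. From the rest, form disjoint batches $I_1,\dots,I_{2K}$ of size $m$.
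2. For each $\pi\in\Pi$, put $D=\operatorname{diag}(2\hat p+\lambda\mathbf 1+d^\pi)$ and run the recursion
$$u_k=u_{k-1}+\frac{\gamma_k}{m}(HD)^{-1}\sum_{i\in I_k}\phi_i\,(y_i-\phi_i^\top u_{k-1})$$
twice. The run with $u_0=0$ and $y_i=Y_i$ gives $\hat V(\pi)=\langle d^\pi,u_{2K}\rangle$. The run with $u_0=(HD)^{-1}d^\pi$ and $y_i=0$ gives $\hat B(\pi)=\langle d^\pi,u_{2K}\rangle$.
3. Return a maximizer $\hat\pi$ of $\hat V(\pi)-\sqrt{W\max\{\hat B(\pi),0\}}$.

The algorithm does not use $\sigma$ or any coverage coefficient.

**Theorem 4.1 (A logarithmic saving).** *Let $n\ge\max\{4,d^{4/5}\}$ and $\Delta_n=H(1+\sigma)n^{-1/20}\sqrt{\log(n|\Pi|)}$. With probability at least $1-3n^{-1/12}$, every $\pi\in\Pi$ satisfies*
$$V^\pi-V^{\hat\pi}\le c\left(\sqrt{\frac{dH}{n\log n}}+\frac H{\log n}\right)\left(\sqrt{\mathcal C_{\rm out}(\pi;\mu)}+\sqrt{\Delta_n}\,\log n\right)+c\,\Delta_n .$$

The deterministic Markov policies have $\log|\Pi|=HS\log A$. Hence, for $\eta\le1$, $\mathfrak R_n(A,\eta)\to0$ whenever $A\to\infty$ and $n\log A/A\to\infty$.

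*Proof idea.* Fresh batches make the mean iterate follow the population recursion exactly. The Chebyshev step sizes reduce its bias to $O(\sqrt{W\mathcal C_{\rm out}}/K)$. They amplify fluctuations by $e^{O(K)}$, which is only a small power of $n$. Adding $d^\pi$ to $D$ bounds the influence of each episode on the target. The second run estimates a bias bound, so uncovered policies are penalized. Appendix D gives the proof.

## 5 Minimax Sample Complexity

Consider the instances with parameters $H,S,A,\sigma$ that have a deterministic optimal Markov policy with $\mathcal C_{\rm out}\le C$. Let $N^\star$ be the least $n$ at which their minimax expected regret is at most $\varepsilon$.

**Theorem 5.1 (Sharp complexity for many actions).** *There are universal $c_1,c_2,\varepsilon_0>0$ with the following property. Fix $H\ge5$, $S\ge2$, $C\ge244$, $\sigma\ge0$ and $0<\varepsilon\le\varepsilon_0H$. For all $A\ge A_0(H,S,C,\sigma,\varepsilon)$,*
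$$c_1\frac{H^2SAC}{\varepsilon^2\log A}\le N^\star\le c_2\frac{H^2SAC}{\varepsilon^2\log A}.$$

The saving requires a change of algorithm. At $\sigma=0$, the projected pessimistic learner of Anonymous (2027, Algorithm 2) maximizes the worst-case value over all rewards in $[0,1]^d$ that fit the sample exactly.

**Proposition 5.2 (Projected pessimism needs linearly many episodes).** *For every $A\ge102$, there is a noiseless instance with $S=1$, $H=5$ and a deterministic optimal policy with $\mathcal C_{\rm out}\le147$, on which that learner has expected regret at least $1/8$ for all $10\le n\le(A-2)/10$.*

Both proofs are in Appendix E.

## 6 Discussion and Limitations

On the class of Section 3, $\kappa_{\rm mem}-1$ measures the regret incurred by ignoring the logger's memory. It does not control the number of episodes needed to do better, which grows as $A/\log A$. Thus the burn-in attached to the finite-class guarantee of Anonymous (2027) cannot be removed.

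**Limitations.** The matching bounds concern fixed accuracy and large $A$, and we have not optimized the constants. For $n\gg A\log A$, the earlier upper bound is better than Theorem 4.1. Algorithm 1 enumerates $\Pi$, and the upper bound of Theorem 5.1 does not extend to instances where only a stochastic optimal policy is covered. The hard loggers are close to Markov in second moments, which is a weaker property than closeness in total variation. We do not determine the best $c_\eta$ or the complexity at horizons two to four.

## A Related Work

**Outcome supervision and memory.** The Markov case of (1) comes from Jia et al. (2025) and Yuan et al. (2025). Ren and Xie (2026) obtain matching horizon dependence under Markov logging. Jajoo (2026) and Luo et al. (2026) prove lower bounds exponential in the horizon for history-dependent logging with latent states. Our basic instance has a fixed horizon and one observed state.

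**Moment matching.** Poissonization and polynomial moment matching are the standard route to $k/\log k$ lower bounds (Valiant and Valiant, 2011; Wu and Yang, 2019). The scalar part of Lemma C.5 is a form of the Wu–Yang support-size argument. Lemma C.3 uses the exponential formula for labelled structures (Flajolet and Sedgewick, 2009). What we add is the cancellation of whole trees of exact equations under a constraint on $\kappa_{\rm mem}$.

**Polynomial estimators.** Chebyshev step sizes go back to Young (1953), and our residual polynomial is classical in ill-posed problems (Nemirovskii and Polyak, 1984). Kong and Valiant (2018) combine polynomial approximation of an inverse covariance with unbiased estimates of its powers. Algorithm 1 adapts that idea, with policy-dependent scaling and an estimated bias penalty.

## B Pairwise Correlation and the Action-Free Bound

*Proof of Lemma 2.1.* For standardized $f,f'$, apply the definition of $\kappa_{\rm mem}$ to $f(a_h)\pm f'(a_{h'})$. This gives $2\le\kappa_{\rm mem}(2\pm2\mathbb E_\mu ff')$, which is the first claim.

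For the second, let $F=\sum_hf_h(a_h)$ and $s_h^2=\mathrm{Var}f_h$. The means of $F$ under $\mu$ and $\bar\mu$ agree, and
$$\mathrm{Var}_\mu F\ge\sum_hs_h^2-\rho\sum_{h\ne h'}s_hs_{h'}\ge[1-(H-1)\rho]\,\mathrm{Var}_{\bar\mu}F.\qquad\square$$

*Proof of Proposition 3.2.* At each step, call an action a candidate if its empirical frequency is at least $1/26$. Choose the candidate with the largest average outcome, or any action if there is none.

By Chebyshev's inequality, summed over all actions and steps, every empirical frequency is within $1/52$ of its mean except with probability $5\cdot52^2/n$. On this event the optimal actions are candidates, and every candidate has probability $p\ge1/52$.

There are at most $52$ actions with $p\ge1/52$ at each step. If such an action $a$ is a candidate at step $h$, its average outcome differs from $y=\mathbb E[Y\mid a_h=a]$ by at most
$$26\,\Big|\frac1n\sum_i\mathbf 1\{a_{ih}=a\}(Y_i-y)\Big|.$$
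This has expectation at most $c/\sqrt n$. Also
$$y=r_h(a)+\sum_{h'\ne h}\mathbb E\,r_{h'}(a_{h'})+\frac1p\sum_{h'\ne h}\mathrm{Cov}\big(\mathbf 1\{a_h=a\},r_{h'}(a_{h'})\big).$$
The middle term does not depend on $a$. By Lemma 2.1, the last is at most $2\eta\sqrt{52}$ in absolute value. Summing these errors over the five steps proves the claim. $\square$

## C The Almost-Markov Lower Bound

**Theorem C.1 (Two-prior form).** *For each $\eta\in(0,1]$ there are $L\le c/\eta$, $c_\eta>0$ and $A_\eta$ with the following property. For $A\ge A_\eta$, there are two fixed actions named $\pm1$ and priors $\mathcal P_\pm$ on $\mathfrak N(A,\eta)$ such that:*

*(a) under $\mathcal P_\theta$, the reward of action $\theta$ exceeds every other by at least $1/(4L)$ at every step;*

*(b) for $n\le c_\eta A/\log A$, the two marginal data laws are within total variation $1/2$.*

This implies Theorem 3.1. Let $\hat\pi_h(u)$ be the probability that the output plays $u$ at step $h$. By (b), $\mathbb E_+\hat\pi_h(1)+\mathbb E_-\hat\pi_h(-1)\le3/2$. By (a), the average regret over the two priors is then at least $5/(16L)$.

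*Proof roadmap.* We build a base logger with weak pairwise correlations and show that its sample is close to a Poisson collection of trees. We then cancel the difference between the two tree distributions using decoys. Finally, we check that the decoys preserve the class constraints.

Fix an integer $L\ge8$ of order $1/\eta$, large enough that the bound $c/L$ in Lemma C.2 is at most $\eta/32$. Put
$$R=\frac{32}{\eta},\qquad z=\Big\lfloor\frac A{10L}\Big\rfloor,\qquad K=\lceil\log A\rceil,\qquad\bar n=\frac{\beta z}{K}.$$
The small constant $\beta=\beta(\eta)>0$ is chosen in Section C.5. All $o(1)$ terms refer to $A\to\infty$ with $\eta$ and $\beta$ fixed.

### C.1 The base logger

Each step has three *public* actions $-1,0,1$. Its other actions are *anonymous*. Actions at different steps are regarded as distinct. An action of *level* $t$ has reward $\frac12+\frac t{4L}$.

In world $\theta\in\{\pm1\}$, public action $u$ has level $L+7+\theta u$. Anonymous levels will always lie in $[-L-5,L+5]$, and unused actions get level $0$. Rewards then lie in $[0,1]$, and (a) holds.

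Draw a *pattern* $X\in\{-1,0,1,*\}^5$ as follows. With probability $3/8$, all entries are stars. Otherwise choose two steps uniformly, give them independent uniform public values, and put stars elsewhere. Each step is public with probability $1/4$, and each pair is public with probability $1/16$. Hence the entries of $X$ are pairwise independent. Each public action has probability $1/12$, and each possible pattern has probability at least $1/144$. Let $U\in\{-2,\dots,2\}$ be the sum of the public values.

Give the starred steps independent integer levels from
$$\nu(t)\propto\max\{L-|t|,0\}^2,$$
and subtract $\theta U$ from the level at the first star. Call the pattern with these levels a *template* $e$. Write $P_\theta$ for its law and $\ell(e)\in\{3,5\}$ for its number of stars. The subtraction cancels the public contribution $\theta U$ to the outcome. Therefore
$$(X,Y)\text{ has the same law in both worlds.}\tag{2}$$

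For each step $h$ and level $|t|\le L+1$, create a *class* $j=(h,t)$ of $N_j$ anonymous actions of that level. When all classes are nonempty, the *ideal logger* draws a template and fills each star independently and uniformly from its class.

**Lemma C.2.** *The ideal logger has $\rho\le c/L$.*

*Proof.* Let $f(a_h)$ have mean zero and variance one, and let $\bar f(t)$ be its average on class $(h,t)$. Every possible pattern has $\mathbb E[f^2\mid X]\le144$.

If $X_h=*$, then $\mathbb E[f\mid X]=\sum_t\nu'(t)\bar f(t)$, where $\nu'$ is $\nu$ shifted by at most two. Both $\sum\nu'\bar f^2$ and $\sum\nu\bar f^2$ are at most $144$, the latter by the all-star pattern. The function $\sqrt\nu$ is $O(L^{-3/2})$-Lipschitz and has support of size $O(L)$, so $\|\sqrt{\nu'}-\sqrt\nu\|_2\le c/L$. Cauchy–Schwarz gives
$$\Big|\sum_t(\nu'(t)-\nu(t))\bar f(t)\Big|\le c/L.$$

Thus $\mathbb E[f\mid X]=f^\circ(X_h)+O(1/L)$ uniformly, where $f^\circ(u)=f(u)$ for public $u$ and $f^\circ(*)=\sum\nu\bar f$. Here $|f^\circ|\le12$ and $\mathbb Ef^\circ(X_h)=O(1/L)$. Different steps are independent given $X$, and the entries of $X$ are pairwise independent. Hence $|\mathbb Eff'|\le c/L$ for standardized $f'$ at any other step. $\square$

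### C.2 The base sample is nearly a Poisson forest

We work with unnormalized intensities on episodes. The *Poisson sample* contains each episode an independent Poisson number of times, with mean equal to its intensity. It is listed in uniformly random order.

Give every realization of template $e$ the intensity $\bar nP_\theta(e)z^{-\ell(e)}$, and let $\Lambda_\theta(N)$ be the total. Draw the class sizes from the prior
$$\Pr(N)=Z^{-1}e^{\Lambda_\theta(N)}\prod_j\frac{e^{-z}z^{N_j}}{N_j!}\,\mathbf 1\{N_j\le2z\}.\tag{3}$$
On its support, $0\le\Lambda_\theta\le32\bar n$, and $Z\ge1-o(1)$. The number of classes is fixed. A Poisson tail bound therefore gives
$$\Pr\Big(\max_j|N_j/z-1|>K^{-1/4}\Big)=O\big(e^{32\bar n-z/(3\sqrt K)}\big)=o(1).\tag{4}$$
Outside this event, $\Lambda_\theta=(1+o(1))\bar n$. The normalized base logger $\mu_0$ then has density $1+o(1)$, uniformly, with respect to the ideal logger. In particular $\rho(\mu_0)\le\eta/32+o(1)$.

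The *shape* of a sample records its patterns, its outcomes, and which starred slots hold the same action. It omits the names of anonymous actions. The *marked shape* also records their levels. Join each sampled episode to its anonymous actions. If this bipartite graph is acyclic, call the shape a *forest*. If it is also connected, call it a *tree*.

For a marked tree $T$ on episodes labelled $1,\dots,m$, with templates $e_1,\dots,e_m$, set
$$w_\theta(T)=\bar n^mz^{1-m}\prod_{i=1}^mP_\theta(e_i).$$
The sharing of actions in $T$ is determined by a spanning tree on the episodes with a step attached to each edge. For $m\ge2$ there are at most $m^{m-2}5^{m-1}$ such choices. Using $m^m/m!\le e^{m-1}$, we get, for all $m\ge1$,
$$\sum_{T:\,|T|=m}\frac{w_\theta(T)}{m!}\le\bar n\,(14\bar n/z)^{m-1}.\tag{5}$$

**Lemma C.3.** *The marked shape of the base sample, averaged over (3), is within total variation $o(1)$ of the disjoint union of a Poisson collection of marked trees with intensities $w_\theta(T)/|T|!$.*

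*Proof.* First suppose that all $N_j\ge z/2$. A cycle through $k$ episodes pairs up $2k$ distinct slots, with each pair at one of five steps. Given the templates, the pairs coincide independently, each with probability at most $2/z$. The expected number of ordered $k$-tuples of sampled episodes is $\Lambda_\theta^k$. So the expected number of cycles is at most $\sum_{k\ge2}(320\bar n/z)^k=o(1)$. With (4), the sample is a forest with probability $1-o(1)$.

Now fix a marked forest $F$ on $k$ labelled episodes, using $V_j$ distinct actions from class $j$. Given $N$, its probability is
$$\frac{e^{-\Lambda_\theta(N)}}{k!}\prod_{i=1}^k\bar nP_\theta(e_i)z^{-\ell(e_i)}\prod_jN_j(N_j-1)\cdots(N_j-V_j+1).$$
The exponential cancels against (3). A tree with $m$ episodes has $m-1$ fewer distinct anonymous actions than starred slots. Summing over $N$ therefore gives
$$\frac{\psi(F)}{Z\,k!}\prod_{T\text{ component of }F}w_\theta(T),\qquad\psi(F)=\prod_j\Pr\big(\mathrm{Poi}(z)\le2z-V_j\big).$$

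The Poisson collection, with its episodes listed in random order, gives $F$ probability proportional to $\frac1{k!}\prod_Tw_\theta(T)$. Thus the base law conditioned on being a forest is this Poisson law reweighted by $\psi\in[0,1]$. By (5), the Poisson collection has $O(\bar n)=o(z)$ episodes in expectation. Hence $\psi\to1$ in probability under it, and the reweighting changes the law by $o(1)$. $\square$

### C.3 Two tools

**Lemma C.4 (Trees absorb discrepancies).** *Suppose each episode $e$ of a forest has at least three anonymous actions and is assigned an integer $j_e$ with $|j_e|\le k$, where $k$ is a positive integer. There are integers $\delta(v)\in[-k,k]$, one per anonymous action, with $\sum_{v\in e}\delta(v)=j_e$ for all $e$.*

*Proof.* Root each component at an episode and proceed outward. When an episode is reached, at most one of its actions has been assigned. The remaining required sum is an integer in $[-2k,2k]$, and at least two actions are free. $\square$

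For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

**Lemma C.5 (Imitating one occurrence).** *Let $K\ge2$, $R\ge1$ and $\ell\in\{3,5\}$. There is a finitely supported signed measure $\chi_\ell$ on $\{(a,b):b\ge Ra\ge0\}$ such that*
$$\|\chi_\ell\|\le cRK,\qquad\int(a+\ell b)\,d|\chi_\ell|\le cR,$$
*and the mixture $\int\mathrm{Poi}(a)\otimes\mathrm{Poi}(b)^{\otimes\ell}\,d\chi_\ell$ is within $cRe^{-2K}$, in norm, of the point mass at $(1,0,\dots,0)$.*

*Proof.* Take the Chebyshev polynomial of degree $20K$ on $[1/K,K]$, and interpolate at its $20K+1$ extremal points. This gives a signed measure $\omega$ on that interval with $\int f\,d\omega=f(0)$ for every polynomial $f$ of degree at most $20K$. The Lagrange weights at the exterior point $0$ alternate in sign. Their absolute sum is thus the absolute value of the Chebyshev polynomial at $0$:
$$\|\omega\|=\cosh\Big(20K\log\frac{K+1}{K-1}\Big)\le\cosh44 .$$

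Let $\zeta$ be $\omega(dx)/x$ plus an atom at zero, chosen so that $\int e^{-x}d\zeta=0$. Then $\|\zeta\|\le cK$ and $\int x\,d|\zeta|\le c$. The mixture $\int\mathrm{Poi}(x)\,d\zeta$ has no mass at zero. Its mass at $j\ge1$ is $\int e^{-x}x^{j-1}/j!\,d\omega$.

Expand the exponential. Terms of degree at most $20K$ contribute exactly $\mathbf 1\{j=1\}$. The other terms, summed in absolute value over $j$, contribute at most
$$\|\omega\|\sum_{k>20K}\frac{(2K)^k}{k!}\le ce^{-2K}.$$
So the mixture is within $ce^{-2K}$ of the point mass at $1$.

Let $\zeta'$ and $\zeta''$ be the images of $\zeta$ under
$$x\mapsto\Big(\frac x{1+\ell R},\frac{Rx}{1+\ell R}\Big)\qquad\text{and}\qquad x\mapsto\Big(0,\frac x\ell\Big).$$
By Poisson splitting, each produces exactly one count, up to the same error. The count is placed among the $\ell+1$ coordinates in proportions $(1,R,\dots,R)$ under $\zeta'$ and $(0,1,\dots,1)$ under $\zeta''$. Take $\chi_\ell=(1+\ell R)\zeta'-\ell R\,\zeta''$. $\square$

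### C.4 Decoys

A *decoy* $G$ consists of a sign $\theta_0$, a marked tree $T$ of world $\theta_0$ with at least two episodes, and a pair $b_e\ge Ra_e\ge0$ for each episode $e$ of $T$. It uses a private copy of the anonymous actions of $T$.

By Lemma C.4, fix integers $\delta(v)\in[-2,2]$, depending only on $T$, with $\sum_{v\in e}\delta(v)=-U(e)$. In world $\theta$, an action $v$ marked $t(v)$ receives level
$$t(v)+(\theta-\theta_0)\,\delta(v)\in[-L-5,L+5].$$
The *probe* of $v$ plays $v$ at its step. At the other four steps it plays fixed public actions whose values sum to $-\delta(v)$.

In every tree episode and every probe, the coefficient of $\theta$ in the total level is zero. All these outcomes therefore agree in the two worlds. For tree episodes, they equal the outcomes of $T$ in world $\theta_0$.

For each $e\in T$, the decoy adds intensity $a_e$ to $e$ and intensity $b_e$ to the probe of each anonymous action in $e$. Let $Q_G$ be the law of the unordered shape of its Poisson sample. This law does not depend on $\theta$.

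Define a signed measure $\alpha$ on decoys whose component at $(\theta_0,T)$ is
$$-\theta_0\,\frac{w_{\theta_0}(T)}{|T|!}\bigotimes_{e\in T}\chi_{\ell(e)}.$$
By (5), Lemma C.5 and $\bar nK/z=\beta$, this measure is finite when $R\beta$ is small. Let $\alpha_+$ and $\alpha_-$ be its positive and negative parts. In world $\theta$, add to the base intensities an independent Poisson collection of decoys with intensity $\alpha_\theta$.

**Lemma C.6.** *The shapes of the full Poisson samples in the two worlds are within total variation $o(1)$.*

*Proof.* Let $M_\theta$ be the tree intensity of Lemma C.3 after forgetting levels and episode labels. Split it as $M_\theta^{1}+M_\theta^{\ge2}$ according to the number of episodes. By (2), $M_+^1=M_-^1$.

Put $\epsilon_K=cRe^{-2K}$. For a tree with $m$ episodes, integrate the joint law of all episode and probe counts against $\bigotimes_e\chi_{\ell(e)}$. Lemma C.5 gives a point mass with each tree episode occurring once and no probes, up to error $(1+\epsilon_K)^m-1\le m2^m\epsilon_K$. This point mass has the shape of $T$. Summing with (5),
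$$\Big\|\int Q_G\,d\alpha-\big(M_-^{\ge2}-M_+^{\ge2}\big)\Big\|=O(\bar n\epsilon_K)=o(1).$$

Hence the two measures $M_\theta+\int Q_G\,d\alpha_\theta$ differ in norm by $o(1)$. By Lemma C.3, the full shape in world $\theta$ is, up to error $o(1)$, the disjoint union of a Poisson collection with that intensity. Two Poisson collections can be coupled to disagree with probability at most the norm of the difference of their intensities. $\square$

### C.5 Proof of Theorem C.1

**Size of the decoys.** For small $R\beta$, (5) and Lemma C.5 bound the expected number of decoy actions by
$$2\sum_{m\ge2}5m\,\bar n(14\bar n/z)^{m-1}(cRK)^m=O(R^2\beta^2)\,z.$$
They bound the expected total decoy intensity by
$$2\sum_{m\ge2}m\,\bar n(14\bar n/z)^{m-1}\,cR\,(cRK)^{m-1}=O(R^2\beta)\,\bar n.$$

Normalize the full intensity to obtain a logger $\mu=(1-\gamma)\mu_0+\gamma\mu_1$, where $\mu_1$ is the decoy part. By Markov's inequality, we can choose $\beta$ so that, for large $A$, the following hold together with probability at least $0.9$ in each world:

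- all classes satisfy $|N_j/z-1|\le K^{-1/4}$;
- the decoys use at most $z$ actions;
- $2\gamma+8\sqrt\gamma\le\eta/32$.

Condition on this event. Each step uses at most $3+2z(2L+3)+z\le A$ actions. Assign the anonymous ones uniformly random distinct names among the $A-3$ nonpublic actions, independently at each step. This defines $\mathcal P_\theta$.

**Coverage.** Each public action has probability at least $(1-\gamma)(1-o(1))/12\ge1/13$. Hence $C_{\rm std}(\pi^\star;\mu)\le13$.

**Distortion.** Let $f,f'$ be standardized under $\mu$ at two different steps. We split $\mathbb E_\mu ff'$ into three parts.

1. *Base episodes.* We have $(1-\gamma)\mathbb E_{\mu_0}f^2\le1$ and $|(1-\gamma)\mathbb E_{\mu_0}f|=|\gamma\mathbb E_{\mu_1}f|\le\sqrt\gamma$, and likewise for $f'$. These episodes contribute at most $\rho(\mu_0)+2\gamma$ in absolute value.
2. *Decoy episodes that are public at one or both steps.* On public actions, $|f|,|f'|\le\sqrt{13}$. Also $\gamma\mathbb E_{\mu_1}|f|\le\sqrt\gamma$, and likewise for $f'$. These episodes contribute at most $2\sqrt{13\gamma}\le8\sqrt\gamma$.
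3. *Decoy episodes that are anonymous at both steps.* These cannot be probes. Since $b_e\ge Ra_e$, tree episodes carry at most a $1/R$ fraction of each decoy action's marginal probability. By Cauchy–Schwarz, they contribute at most $1/R$.

Thus $\rho(\mu)\le3\eta/32+o(1)\le\eta/8$. Lemma 2.1 gives $\kappa_{\rm mem}\le(1-\eta/2)^{-1}\le1+\eta$.

**Indistinguishability.** The conditioning changes each shape law by at most $0.1$. Given the shape, the episode order and the anonymous names are uniformly random in either world. By Lemma C.6, the Poisson samples are therefore within total variation $0.2+o(1)$.

Given the instance, a Poisson sample is an i.i.d. sequence from $\mu$ with an independent Poisson length of mean at least $(1-o(1))\bar n$. That length is at least $\bar n/2$ with probability $1-o(1)$. Keeping the first $n\le\bar n/2$ episodes proves (b). $\square$

## D Analysis of Chebyshev Pessimism

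*Proof roadmap.* We bound the bias of the population recursion. One nonnegative recursion then dominates the errors for all policies, which permits a martingale bound and a union bound over $\Pi$.

*Proof of Theorem 4.1.* Write $p=d^\mu$, $\Sigma=\Sigma_\mu$ and $D^0=\operatorname{diag}(2\hat p+\lambda\mathbf 1)$. If $p_j>\lambda$, a Chernoff bound gives $\Pr(2\hat p_j<p_j)\le e^{-n\lambda/16}=n^{-5/2}$. Since $d\le n^{5/4}$, we have $D^0_{jj}\ge p_j$ for all $j$ except with probability $1/n$. Condition on a first half of the data for which this holds. Note that $m\ge n/(8K)$ and $m\lambda\ge1$.

**Step 1: the polynomial.** Let $q(y)=\prod_{k=1}^K(1-\gamma_ky)$. Comparing roots gives the identity
$$\sin((2K+1)t)=(2K+1)\sin t\cdot q(\sin^2t).$$
Hence $|q(y)|\le1$ and $y\,q(y)^2\le(2K+1)^{-2}$ on $[0,1]$. Taking $\sin t=i\sqrt2$ gives $q(-2)\le(\sqrt2+\sqrt3)^{2K}\le10^K$. Therefore
$$Q:=\prod_{k=1}^{2K}(1+2\gamma_k)\le100^K\le100\,n^{1/20}.$$

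**Step 2: bias.** Fix $\pi$, and put $x=d^\pi$ and $M=(HD)^{-1}\Sigma$. The matrix $M$ is entrywise nonnegative, with row sums $p_j/D_{jj}\le1$. It is similar to the positive semidefinite matrix $N=(HD)^{-1/2}\Sigma(HD)^{-1/2}$, whose spectrum thus lies in $[0,1]$. Define
$$B=x^\top q(M)^2(HD)^{-1}x=\|q(N)(HD)^{-1/2}x\|_2^2 .$$
Since $\|(HD)^{1/2}r\|_2^2\le H\operatorname{tr}D=W$, Cauchy–Schwarz gives
$$|x^\top q(M)^2r|\le\sqrt{WB}.\tag{6}$$
If $\mathcal C_{\rm out}=\mathcal C_{\rm out}(\pi;\mu)$ is finite, let $v=(HD)^{1/2}\Sigma^\dagger x$. Then $(HD)^{-1/2}x=Nv$ and $v^\top Nv=\mathcal C_{\rm out}$. Step 1 yields
$$B=v^\top N^2q(N)^2v\le\frac{\mathcal C_{\rm out}}{(2K+1)^2}.\tag{7}$$

**Step 3: a common envelope.** Put $e_k=r-u_k$ in the first run and $e_k=u_k$ in the second. In both, $\|e_0\|_\infty\le1$ and
$$e_k=e_{k-1}-\frac{\gamma_k}m(HD)^{-1}\sum_{i\in I_k}\phi_i(\phi_i^\top e_{k-1}+\xi_i),\tag{8}$$
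with $\xi_i$ replaced by zero in the second run. Define $w_0=\mathbf 1$ and
$$w_k=w_{k-1}+\frac{\gamma_k}m(HD^0)^{-1}\sum_{i\in I_k}\phi_i(\phi_i^\top w_{k-1}+|\xi_i|).$$
Then $|e_k|\le w_k\le w_{2K}$ coordinatewise, for both runs and every policy.

Let $U_k=\max_j\|w_k(j)\|_{L^4}$. The number of visits to coordinate $j$ in batch $k$ is binomial, with $L^4$ norm at most $2\max\{1,mp_j\}\le2mD^0_{jj}$. The batch is independent of $w_{k-1}$, and the conditional $L^4$ norm of the noise is at most $2\sigma$. Apply Minkowski's inequality given the batch trajectories, and then average. This gives
$$U_k+2\sigma\le(1+2\gamma_k)(U_{k-1}+2\sigma).$$
Thus $U_{2K}\le(1+2\sigma)Q$. For $T=(1+2\sigma)Qn^{1/3}$, Markov's inequality yields
$$\Pr(\|w_{2K}\|_\infty>T)\le dn^{-4/3}\le n^{-1/12}.$$

**Step 4: concentration.** The matrix $f(M)(HD)^{-1}$ is symmetric for every polynomial $f$. Unrolling (8) therefore gives
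$$x^\top e_{2K}-x^\top q(M)^2e_0=-\frac1m\sum_{k=1}^{2K}\sum_{i\in I_k}\Big[(a_k^\top\phi_i)(\phi_i^\top e_{k-1}+\xi_i)-a_k^\top\Sigma e_{k-1}\Big],$$
where $a_k=\gamma_k\prod_{l>k}(I-\gamma_lM)(HD)^{-1}x$ is fixed under our conditioning. Since $x_j\le D_{jj}$ and the row sums of $M$ are at most one, $\|a_k\|_\infty\le Q/H$. In particular $|a_k^\top\phi_i|\le Q$.

Multiply each bracket by $\mathbf 1\{\|e_{k-1}\|_\infty\le T\}$. The resulting terms are martingale differences and are conditionally $2QHT$-subgaussian. On the event of Step 3, all these indicators equal one. Take a union bound over the $2|\Pi|$ runs. Outside a further event of probability $1/n$, all the displayed errors are at most
$$\Delta:=8KQHT\sqrt{\frac{2\log(4n|\Pi|)}n}\le c\,\Delta_n$$
in absolute value. The last inequality uses $\frac1{10}+\frac13-\frac12=-\frac1{15}$ and $K\le cn^{1/60}$.

**Step 5: pessimism.** By (6) and Step 4, every policy satisfies $|\hat V-V^\pi|\le\sqrt{WB}+\Delta$ and $|\hat B-B|\le\Delta$. Its score thus lies between
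$$V^\pi-2\sqrt{WB}-\Delta-\sqrt{W\Delta}\qquad\text{and}\qquad V^\pi+\Delta+\sqrt{W\Delta}.$$
Comparing the scores of $\pi$ and $\hat\pi$ and using (7),
$$V^\pi-V^{\hat\pi}\le\frac{2\sqrt{W\,\mathcal C_{\rm out}(\pi;\mu)}}{2K+1}+2\sqrt{W\Delta}+2\Delta .$$
Substitute $\sqrt W\le c\big(H+\sqrt{dH\log n/n}\big)$ and $K\ge(\log n)/100$. The total failure probability is at most $2/n+n^{-1/12}\le3n^{-1/12}$. $\square$

## E Minimax Complexity and Projected Pessimism

*Proof of Theorem 5.1.* **Upper bound.** Run Algorithm 1 over the deterministic Markov policies, with $n=\lceil c'H^2SAC/(\varepsilon^2\log A)\rceil$. As $A\to\infty$, we have $\log n/\log A\to1$ and eventually $n\ge d^{4/5}$. For a large universal $c'$, the term $c\sqrt{CdH/(n\log n)}$ is at most $\varepsilon/2$. All other terms in Theorem 4.1 tend to zero, as does the contribution $3Hn^{-1/12}$ of its failure event.

**Lower bound.** Apply Theorem C.1 with $\eta=1$ and $A-1$ actions. Call its instances *cores*. Their reward gap $g=1/(4L)$ is universal, and their sample threshold is $n_A\ge cA/\log A$. Add an idle action of reward zero, and put
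$$J=\lfloor H/5\rfloor,\qquad t=\frac{32\varepsilon}{gH},\qquad w=\frac{244\,t}{C}.$$
With $\varepsilon_0=g/32$, both $t$ and $w$ are at most one.

The state never changes during an episode. One neutral state has initial probability $1-t$ and zero rewards. Each of the other $S-1$ states has probability $t/(S-1)$, an independent uniform sign $\theta_s$, and a core drawn independently from $\mathcal P_{\theta_s}$. In these states, the rewards of each core step are repeated for $J$ consecutive steps. The remaining $H-5J$ steps have zero rewards.

In a nonneutral state, with probability $w$, the logger draws a core episode and repeats each of its actions $J$ times. It idles in all other cases and at all remaining steps. Let $\pi^\star$ play $\theta_s$ during the first $5J$ steps of each nonneutral state, and idle otherwise. This policy is deterministic and optimal.

An additive functional, restricted to the repeated trajectories of one state, is additive on that core. Each core has $\mathcal C_{\rm out}\le122$. Cauchy–Schwarz across states then gives
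$$\mathcal C_{\rm out}(\pi^\star;\mu)\le(1-t)+122\,t/w\le1+C/2\le C.$$

Suppose $ntw/(S-1)\le n_A/2$. The number of core episodes from a given state $s$ is independent of the signs and cores. It is at most $n_A$ with probability at least $1/2$. All other episodes are independent of that state's sign and core. Hence the data laws given $\theta_s=\pm1$ are within total variation $3/4$.

The testing argument after Theorem C.1 now gives Bayes regret at least $g/8$ at each of the $5J$ steps, conditional on starting in $s$. Since $5J\ge H/2$, the total is at least $tgH/16=2\varepsilon$. This holds for all
$$n\le\frac{n_A(S-1)C}{488\,t^2},$$
and the right side is at least $c_1H^2SAC/(\varepsilon^2\log A)$. $\square$

*Proof of Proposition 5.2.* Each step has a good action of reward $0.9$, a safe action of reward $0.8$, and $A-2$ anonymous actions of reward $0.3$. The logger chooses uniformly among seven modes:

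- the safe mode plays safe throughout;
- mode $0$ plays independent uniform anonymous actions;
- mode $h\in\{1,\dots,5\}$ does the same, except that it plays good at step $h$.

For additive $F$,
$$\mathbb E_{\pi^\star}F=\sum_{h=1}^5\mathbb E[F\mid\text{mode }h]-4\,\mathbb E[F\mid\text{mode }0].$$
Cauchy–Schwarz gives $\mathcal C_{\rm out}\le7(5+16)=147$.

As in Lemma C.3, the expected number of cycles among the nonsafe episodes is at most $\sum_{k\ge2}(5n/(A-2))^k\le1/2$. The safe trajectory is absent with probability at most $(6/7)^{10}<1/4$. So with probability at least $1/4$, it is present and the other episodes form a forest.

On this event, lower every good reward to $0.6$. By Lemma C.4 with $k=1$, changing the anonymous rewards within $\{0,0.3,0.6\}$ restores every observed outcome. Under this consistent reward, every policy other than all-safe has value below $4$. The all-safe policy has value exactly $4$ under every consistent reward. Projected pessimism therefore returns it and incurs regret $1/2$. $\square$
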